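\documentclass{amsart}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\hs}{\mathrel{/\!\!/}}
\newcommand{\Seq}{\Rightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\cf}[2]{\langle #1,#2\rangle}
\newcommand{\ins}[1]{\mathsf{#1}}
\newcommand{\EK}{\mathrm{EK}}
\newcommand{\PK}{\mathrm{PK}}
\let\phi\varphi

\title[The Scope of Do\v{s}en's Principle]{The Scope of Do\v{s}en's Principle: Cut-free Modular Hypersequent Calculi for First-Order Frame Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A family of modal calculi obeys Do\v{s}en's principle if only the structural rules vary within it. Burns and Zach asked whether S4 and B have cut-free hypersequent calculi of this kind. We show that they do. Our hypersequents are plain lists of sequents, which need not describe chains of worlds. The modal rules are Parisi's, restricted to certain positions in the list, and completeness means completeness for sequents. Under one restriction, each of D, T, B, and 4 corresponds to one simple structural rule, and every combination is cut-free complete. Under another, and over a fixed finite set of structural rules, every first-order frame condition corresponds to one further rule, and again every combination is cut-free complete. These rules encode a counter machine and repeat variables in their conclusions. Conversely, a normal modal logic that is axiomatized, even with cut, by a decidable positional restriction of Parisi's rules and finitely many structural rules is the logic of a recursively axiomatizable first-order class of frames. This characterizes the logics that have such calculi.
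\end{abstract}

\maketitle

\section{Introduction}

In Kripke semantics, one clause for $\Box$ serves for many logics, and the logics are told apart by conditions on the accessibility relation. Proof theorists have long wanted a similar division of labor. \emph{Do\v{s}en's principle} asks that the logical rules stay fixed while the structural rules vary \cite{Wansing}. \emph{Modularity} asks that each frame condition have its own rules, and that combining the rules give a calculus for the combined conditions. The difficulty is to satisfy both demands without the cut rule.

Richer syntax helps. Display calculi add structural connectives that mirror the tense operators, and Kracht \cite{Kracht} determined which axioms their structural rules capture. Labelled calculi add names for worlds and a symbol for accessibility. They handle geometric frame conditions \cite{Negri} and, with auxiliary predicates, all first-order ones \cite{DN}. Nested sequents have the shape of trees, and the modular systems of Marin and Stra{\ss}burger \cite{MS} for the modal cube combine structural with logical rules. Hypersequents add nothing to sequents except a way of listing them. Uniform hypersequent treatments of modal logics, such as those of Lahav \cite{Lahav} and Kushida \cite{Kushida}, change the rules for $\Box$ from logic to logic, and neither is cut-free for KB.

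Parisi \cite{Parisi} proposed hypersequent calculi that do obey Do\v{s}en's principle. His hypersequents, like the linear nested sequents of Lellmann \cite{Lellmann}, are ordered, and their components describe a branch $w_1Rw_2R\dots Rw_n$. Burns and Zach \cite{BZ} gave direct cut-free completeness proofs for K, T, and D. They asked whether any cut-free complete hypersequent system for B or S4 obeys the principle, and they pointed out that the cut-free calculus for S5 is not modular. Tanter \cite{Tanter} then showed that Parisi's calculi for K4 and S4 need cut to derive some valid formulas. He also showed that those for KB and KTB have valid hypersequents with no cut-free derivation, and left their cut-free completeness for sequents open. Gor\'e and Lellmann \cite{GL} have a cut-free linear calculus for KB, but it has an extra rule for $\Box$.

We answer the question of Burns and Zach positively, and find the exact range of the method that answers it. The idea is to make the modal rules \emph{weaker}. If they apply only at certain positions, a hypersequent no longer has to describe a branch, and more structural rules become sound. Section~\ref{sec:calc} sets up these restrictions. In Section~\ref{sec:EK} we confine $\Box$L to the two ends of the hypersequent. Four short structural rules then give modular cut-free calculi for all combinations of D, T, B, and 4, including KB, S4, and S5 (Theorem~\ref{thm:EK}). In Section~\ref{sec:PK} we restrict both modal rules and obtain one finite calculus over which every first-order frame condition is captured by a single structural rule, with all combinations cut-free complete (Theorem~\ref{thm:PK}). This covers every Sahlqvist logic. Section~\ref{sec:fail} proves the converse. The normal logics that have a calculus of our kind with finitely many structural rules are exactly the logics of recursively axiomatizable first-order classes of frames (Theorem~\ref{thm:main}).

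Three qualifications apply. Soundness and completeness are proved for derivations that end in a sequent, and we do not claim that cut can be eliminated from derivations of arbitrary hypersequents. External weakening is not among the basic rules. Finally, the structural rules of Section~\ref{sec:PK}, unlike those of Section~\ref{sec:EK}, repeat variables in their conclusions, and one of them has no premises. They respect the subformula property, but they are an encoding and are not meant for proof search.

\section{Hypersequent calculi with restricted modal rules}\label{sec:calc}

Formulas are built from atoms with $\lnot$, $\land$, and $\Box$. Other connectives are abbreviations.

\begin{definition}
A \emph{sequent} $\Gamma\Seq\Delta$ is a pair of finite sets of formulas. A \emph{hypersequent} is a nonempty list $S_1\hs\dots\hs S_n$ of sequents, its \emph{components}.
\end{definition}

We write $\eps$ for the empty sequent, and apply $\subseteq$ and $\cup$ to sequents side by side. The letters $G$, $H$ stand for possibly empty lists of sequents. The length of $G$ is $|G|$, its reversal is $G^{\mathrm r}$, and $G^k$ consists of $k$ copies of $G$.

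\begin{table}[ht]
\caption{The core rules and Parisi's modal rules}\label{tab:core}
\centering\small
\renewcommand{\arraystretch}{2.7}
\begin{tabular}{cc}
\hline\hline
$G\hs\phi\Seq\phi\hs H$\quad Ax &
$\dfrac{G\hs S\hs H}{G\hs S\cup S'\hs H}$ W\\
\multicolumn{2}{c}{$\dfrac{G\hs\Gamma\Seq\Delta,\phi\hs H\qquad G\hs\phi,\Gamma\Seq\Delta\hs H}{G\hs\Gamma\Seq\Delta\hs H}$ Cut}\\
$\dfrac{G\hs\Gamma\Seq\Delta,\phi\hs H}{G\hs\lnot\phi,\Gamma\Seq\Delta\hs H}$ $\lnot$L &
$\dfrac{G\hs\phi,\Gamma\Seq\Delta\hs H}{G\hs\Gamma\Seq\Delta,\lnot\phi\hs H}$ $\lnot$R\\
\multicolumn{2}{c}{$\dfrac{G\hs\phi_i,\Gamma\Seq\Delta\hs H}{G\hs\phi_1\land\phi_2,\Gamma\Seq\Delta\hs H}$ $\land$L$_i$}\\
\multicolumn{2}{c}{$\dfrac{G\hs\Gamma\Seq\Delta,\phi\hs H\qquad G\hs\Gamma\Seq\Delta,\psi\hs H}{G\hs\Gamma\Seq\Delta,\phi\land\psi\hs H}$ $\land$R}\\[1ex]
\hline
$\dfrac{G\hs\Gamma\Seq\Delta\hs\phi,\Pi\Seq\Sigma\hs H}{G\hs\Box\phi,\Gamma\Seq\Delta\hs\Pi\Seq\Sigma\hs H}$ $\Box$L &
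$\dfrac{G\hs\Gamma\Seq\Delta\hs{}\Seq\phi}{G\hs\Gamma\Seq\Delta,\Box\phi}$ $\Box$R\\[1ex]
\hline\hline
\end{tabular}
\end{table}

The \emph{core rules} are the rules of Table~\ref{tab:core} other than $\Box$L and $\Box$R. They will never be restricted.

\begin{definition}\label{def:base}
A \emph{base} is specified by a decidable set of permitted pairs $(n,i)$, with $1\le i<n$, and a decidable set of permitted numbers $n\geq 1$. It consists of the core rules, the instances of $\Box$L whose conclusion has length $n$ and its principal formula in component $i$ for a permitted pair $(n,i)$, and the instances of $\Box$R whose conclusion has a permitted length. Two bases have names.
\begin{enumerate}
\item In $\EK$ (``ends''), $\Box$L requires that $G$ or $H$ be empty, and $\Box$R is unrestricted.
\item In $\PK$ (``parity''), both modal rules require that $|G|$ be even, and $\Box$L also requires that $H$ be empty.
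\end{enumerate}
\end{definition}

Confining logical rules to the end of a hypersequent is familiar from the end-active calculi of Lellmann and Pimentel \cite{LP}. We use it to change what a hypersequent can mean.

\begin{definition}\label{def:struct}
A \emph{structural rule} is a schema with a conclusion and finitely many premises, possibly none. Each of these is a finite list of items. An item is a list variable $G$, a reversed list variable $G^{\mathrm r}$, or a component $\Gamma_1,\dots,\Gamma_k\Seq\Delta_1,\dots,\Delta_l$ with $k,l\ge0$, where the $\Gamma$'s and $\Delta$'s come from disjoint supplies of antecedent and succedent variables. Variables may be repeated, and each variable of a premise must occur in the conclusion. The instances of the rule are all results of substituting lists of sequents and finite sets of formulas for the variables that leave the premises and the conclusion nonempty.

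A \emph{calculus} is a base together with a set of structural rules.
\end{definition}

So structural rules mention no connectives and have no side conditions, and a cut-free derivation contains only subformulas of the formulas in its conclusion. In a schema, a letter for a sequent abbreviates a component $\Gamma\Seq\Delta$ with its own two variables. The calculus RK of \cite{BZ} is, up to inessential differences, the unrestricted base together with the rules EWL and EWR, which infer $\eps\hs G$ and $G\hs\eps$ from $G$.

\begin{definition}
Let $L$ be a normal modal logic. A sequent $\Gamma\Seq\Delta$ is \emph{$L$-valid} if $\bigwedge\Gamma\to\bigvee\Delta$ belongs to $L$. A calculus is \emph{sound} for $L$ if every sequent that it derives, with or without Cut, is $L$-valid. It is \emph{cut-free complete} for $L$ if it derives every $L$-valid sequent without Cut.
\end{definition}

The logic of a class of frames is the set of formulas valid on all of them. In a Kripke model, a world \emph{refutes} $\Gamma\Seq\Delta$ if it makes all of $\Gamma$ true and all of $\Delta$ false. A tuple $w_1,\dots,w_n$ refutes $S_1\hs\dots\hs S_n$ if each $w_i$ refutes $S_i$. No relation between the $w_i$ is assumed. If a tuple refutes the conclusion of a core rule, it refutes one of the premises. In particular, no tuple refutes an axiom.

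Two standard facts will be used in all our completeness proofs.

\begin{definition}
A hypersequent is \emph{open}, in a given calculus, if it has no cut-free derivation. A pair $\Gamma,\Delta$ of sets of formulas is \emph{reduced} if $\Gamma\cap\Delta=\emptyset$ and
\begin{enumerate}
\item $\lnot\phi\in\Gamma$ implies $\phi\in\Delta$, and $\lnot\phi\in\Delta$ implies $\phi\in\Gamma$;
\item $\phi\land\psi\in\Gamma$ implies $\phi,\psi\in\Gamma$, and $\phi\land\psi\in\Delta$ implies $\phi\in\Delta$ or $\psi\in\Delta$.
\end{enumerate}
\end{definition}

An open conclusion of a rule other than Cut has an open premise. Since sequents are made of sets, we may always keep the principal formula in that premise.

\begin{prop}\label{prop:reduce}
If $G\hs S\hs H$ is open, then so is $G\hs S'\hs H$ for some reduced $S'\supseteq S$ made of subformulas of formulas in $S$.
\end{prop}

\begin{proof}
Among the finitely many extensions of $S$ by such subformulas, take $S'$ maximal with $G\hs S'\hs H$ open. Its two sides are disjoint by Ax and W. If one of the closure conditions failed, the corresponding rule would give a strictly larger open premise.
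\end{proof}

\begin{prop}\label{prop:truth}
Suppose that each world $w$ of a frame is assigned a reduced pair $\Gamma_w,\Delta_w$ so that
\begin{enumerate}
\item[(L)] if $\Box\phi\in\Gamma_w$ and $wRu$, then $\phi\in\Gamma_u$;
\item[(R)] if $\Box\phi\in\Delta_w$, then $\phi\in\Delta_u$ for some $u$ with $wRu$.
\end{enumerate}
Let an atom be true at $w$ iff it is in $\Gamma_w$. Then every $w$ makes all of $\Gamma_w$ true and all of $\Delta_w$ false.
\end{prop}

\begin{proof}
By induction on formulas. Disjointness handles atoms, the closure conditions handle $\lnot$ and $\land$, and (L) and (R) handle $\Box$.
\end{proof}

\section{Cut-free completeness for combinations of D, T, B, and 4}\label{sec:EK}

For $X\subseteq\{\mathrm D,\mathrm T,\mathrm B,4\}$, let $\EK X$ be $\EK$ with the rules that Table~\ref{tab:EK} assigns to the members of $X$. Let $\mathrm KX$ be the logic of the \emph{$X$-frames}, that is, the frames with the corresponding properties. Drop and EC are Parisi's rules. Rev combines EWR with his rule Sym, which reverses a hypersequent. Copy contracts two components that are not adjacent.

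\begin{table}[ht]
\caption{Structural rules over $\EK$}\label{tab:EK}
\centering
\renewcommand{\arraystretch}{2.4}
\begin{tabular}{llc}
\hline\hline
Axiom & Property & Rule\\ \hline
D & serial & $\dfrac{G\hs\eps}{G}$ Drop\\
T & reflexive & $\dfrac{G\hs S\hs S\hs H}{G\hs S\hs H}$ EC\\
B & symmetric & $\dfrac{G^{\mathrm r}}{G\hs H}$ Rev\\
4 & transitive & $\dfrac{G\hs S\hs H\hs U\hs S\hs V}{G\hs S\hs H\hs U\hs V}$ Copy\\[1ex]
\hline\hline
\end{tabular}
\end{table}

Copy is not sound when hypersequents describe branches. It calls for a different reading.

\begin{definition}
A tuple of worlds $w_1,\dots,w_n$ is a \emph{branch} if $w_iRw_{i+1}$ for all $i<n$. It is a \emph{fan} if either $n=1$, or $w_1Rw_2$ and $w_iRw_n$ for all $i<n$.
\end{definition}

\begin{prop}\label{prop:EKsound}
$\EK X$ is sound for $\mathrm KX$.
\end{prop}

\begin{proof}
Fix a model on an $X$-frame. The \emph{admissible} tuples are the fans if $4\in X$, and the branches otherwise. Single worlds are admissible. So it is enough to show that when an admissible tuple refutes the conclusion of an inference, some admissible tuple refutes a premise.

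For core rules we keep the tuple. We also keep it for $\Box$L, since in both branches and fans the first two worlds are related, and so are the last two. For $\Box$R we append a successor of $w_n$ that falsifies $\phi$, and for Drop any successor of $w_n$. This turns a branch into a branch, and a fan into a fan if $R$ is transitive. For EC we repeat a world, which preserves branches and fans if $R$ is reflexive.

For Copy we insert an earlier world just before $w_n$. The conclusion has at least three components, so the first two worlds stay the same, and a fan remains a fan.

For Rev we reverse an initial segment, which preserves branches if $R$ is symmetric. If $R$ is also transitive, then branches and fans coincide. Indeed, for $n\ge2$ both are the tuples with $w_iRw_j$ for all $i,j$.
\end{proof}

For completeness, fix a sequent $S_0$ that is open in $\EK X$. In the next three proofs, all hypersequents are built from subformulas of $S_0$, so only finitely many sequents can be components. Each proof builds an $X$-frame that satisfies the hypotheses of Proposition~\ref{prop:truth} and has an extension of $S_0$ assigned to some world. We write $\Gamma_H\Seq\Delta_H$ for the last component of $H$, and $S+\phi$ for the result of adding $\phi$ to the antecedent of $S$.

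\begin{prop}\label{prop:noB}
If $\mathrm B\notin X$, then $S_0$ is refuted on an $X$-frame.
\end{prop}

\begin{proof}
Write $H\preceq H'$ if the last component of $H'$ extends that of $H$, and each sequent in a non-final position of $H$ is also in a non-final position of $H'$. This is a preorder. An open $H$ is \emph{saturated} if no open $H'\succeq H$ has a strictly larger last component. By finiteness, every open hypersequent lies below a saturated one. A saturated $H=G\hs V$ has the following properties.
\begin{enumerate}
\item $V$ is reduced, by Proposition~\ref{prop:reduce}.
\item If $\mathrm T\in X$ and $\Box\phi\in\Gamma_H$, then $\phi\in\Gamma_H$. This is because $G\hs V\hs V+\phi$ is open, by EC and $\Box$L.
\item If $4\in X$ and $\Box\phi$ is in the antecedent of a non-final component $S$, then $\phi\in\Gamma_H$. If $S$ is next to last, $G\hs V+\phi$ is open by $\Box$L. Otherwise $G\hs S\hs V+\phi$ is open by Copy and $\Box$L.
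\end{enumerate}

The worlds are the saturated hypersequents, each assigned its last component. Let $N(H)$ be the set of $\phi$ such that $\Box\phi$ is in the antecedent of some component of $H$ if $4\in X$, and of the last component if $4\notin X$. Put $HRH'$ iff $N(H)\subseteq\Gamma_{H'}$ and, in case $4\in X$, also $N(H)\subseteq N(H')$. Condition (L) is immediate. The relation is transitive if $4\in X$. It is reflexive if $\mathrm T\in X$, by (2) and (3).

For (R), let $\Box\psi\in\Delta_H$ and $\Pi=\{\phi:\Box\phi\in\Gamma_H\}$. By $\Box$R and $\Box$L, the hypersequent $H\hs\Pi\Seq\psi$ is open. Let $H'$ be a saturated hypersequent above it. Then $\psi\in\Delta_{H'}$ and $\Pi\subseteq\Gamma_{H'}$, and every component of $H$ is in a non-final position of $H'$. Hence $HRH'$, using (3) if $4\in X$. If $\mathrm D\in X$, the same argument with Drop in place of $\Box$R shows that $R$ is serial. Any saturated hypersequent above $S_0$ is a world that refutes it.
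\end{proof}

The next proof expresses the restart strategy of \cite{GL} as a maximality argument.

\begin{prop}\label{prop:B}
If $\mathrm B\in X$ and $4\notin X$, then $S_0$ is refuted on an $X$-frame.
\end{prop}

\begin{proof}
By one or two uses of Rev, the reversal of an open hypersequent is open, and so is each of its nonempty initial segments. Reversing, using $\Box$L at the front, and reversing again, we get:
\begin{itemize}
\item[($*$)] If $G\hs U\hs V$ is open and $\Box\phi$ is in the antecedent of $V$, then $G\hs U+\phi\hs V$ is open.
\end{itemize}

Call an open hypersequent \emph{maximal} if it ceases to be open whenever a component is enlarged. The worlds are the maximal hypersequents, each assigned its last component, which is reduced by Proposition~\ref{prop:reduce}. Two worlds of the form $H$ and $H\hs V$ are related in both directions. If $\mathrm T\in X$, each world is also related to itself.

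Condition (L) holds from $H$ to $H\hs V$ by $\Box$L, and from $H\hs V$ to $H$ by ($*$), in both cases because $H\hs V$ is maximal. Suppose $\mathrm T\in X$, $H=G\hs U$, and $\Box\phi\in\Gamma_H$. By EC and ($*$), $G\hs U+\phi\hs U$ is open. So is its initial segment $G\hs U+\phi$, and hence $\phi\in\Gamma_H$.

If $\Box\psi\in\Delta_H$, then $H\hs{}\Seq\psi$ is open. Enlarge its components to get a maximal $H'\hs V$. The initial segment $H'$ is open and extends $H$, so $H'=H$. This gives (R). If $\mathrm D\in X$, seriality follows in the same way from Drop. A maximal extension of $S_0$ is a world that refutes it.
\end{proof}

\begin{prop}\label{prop:B4}
If $\mathrm B,4\in X$, then $S_0$ is refuted on an $X$-frame.
\end{prop}

\begin{proof}
Extend $S_0$ to a reduced open sequent $S$. If $\mathrm D,\mathrm T\notin X$ and the succedent of $S$ contains no formula $\Box\psi$, a single irreflexive world assigned $S$ will do. Otherwise one of $\Box$R, Drop, and EC gives an open $S\hs V$. Then $V\hs S$ is open, and by the same rule so is $V\hs S\hs V$.

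Among the open hypersequents of length at least $3$ with $S$ as a component, choose $A_1\hs\dots\hs A_n$ so that its set $\mathcal S$ of components is maximal. Using Copy, Rev, and Copy in turn, we see that the following are open:
\begin{align*}
&A_1\hs\dots\hs A_{n-1}\hs A_1\hs A_n,\\
&A_n\hs A_1\hs A_{n-1}\hs\dots\hs A_2\hs A_1,\\
&A_n\hs A_1\hs A_{n-1}\hs\dots\hs A_2\hs A_n\hs A_1.
\end{align*}
In the third, each member of $\mathcal S$ occurs before the last two positions. Given $U,V\in\mathcal S$, we can therefore use Copy to insert $U$ and then $V$ before the last component, and then remove that component. The result is an open $G\hs U\hs V$ in which $G$ contains all of $\mathcal S$ and $|G|\geq3$. By the choice of $\mathcal S$, every open hypersequent that begins with $G$ has all its components in $\mathcal S$.

The worlds are the $\subseteq$-maximal members of $\mathcal S$, each assigned itself, and $R$ is universal. Let $U,V$ be worlds and take $G\hs U\hs V$ as above. Its last component cannot be enlarged without losing openness. So $V$ is reduced, and $\Box$L gives (L). If $\Box\psi$ is in the succedent of $V$, then $G\hs U\hs V\hs{}\Seq\psi$ is open. So the sequent ${}\Seq\psi$ is in $\mathcal S$, and some world extends it. This gives (R). Some world extends $S$ as well.
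\end{proof}

Propositions \ref{prop:EKsound}--\ref{prop:B4} together give the answer to the question of Burns and Zach.

\begin{thm}\label{thm:EK}
For every $X\subseteq\{\mathrm D,\mathrm T,\mathrm B,4\}$, the calculus $\EK X$ is sound and cut-free complete for $\mathrm KX$.
\end{thm}

The rules of $\EK$, and Rev, are derivable without further cuts in RK${}+{}$Sym. So the theorem also settles the two cases of sequent completeness left open in \cite{Tanter}.

\begin{cor}
Parisi's calculi RK${}+{}$Sym and RK${}+{}$Sym${}+{}$EC derive without Cut all sequents valid in KB and KTB, respectively.
\end{cor}

\begin{example}
Tanter's K4-valid formula $\lnot\Box\lnot\Box(p\land q)\lor\Box(\lnot\Box p\lor\Box\lnot\Box q)$ has no cut-free derivation in Parisi's calculus for S4. Let $A$, $B$, and $C$ be the sequents with empty succedent and with antecedents $\Box\lnot\Box(p\land q)$, $\Box p$, and $\Box q$, respectively. The formula follows from $A\hs B\hs C$ by propositional rules and $\Box$R. With Copy we derive, line by line:
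\[
\begin{array}{ll}
A\hs B\hs A\hs C\hs B\hs p,q\Seq p\land q\qquad & \text{Ax, W, $\land$R}\\
A\hs B\hs A\hs C\hs B\hs q\Seq p\land q & \text{$\Box$L}\\
A\hs B\hs A\hs C\hs q\Seq p\land q & \text{Copy}\\
A\hs B\hs A\hs \Box q\Seq\Box(p\land q) & \text{$\Box$L, $\Box$R}\\
A\hs B\hs A\hs C & \text{$\lnot$L, $\Box$L}\\
A\hs B\hs C & \text{Copy}
\end{array}
\]
Read upwards, Copy brings $A$ next to $C$ and keeps $B$ for later use. Parisi's rule for transitivity would have to delete $B$.
\end{example}

\section{Cut-free completeness for first-order frame conditions}\label{sec:PK}

A \emph{frame sentence} is a first-order sentence in $R$ and $=$. Let $\Psi_0,\Psi_1,\dots$ be a standard enumeration of the recursively enumerable (r.e.) sets of frame sentences. A single frame condition is the special case of a one-element set.

\begin{thm}\label{thm:PK}
There are a finite set $\mathcal U$ of structural rules and one-premise structural rules $\rho_0,\rho_1,\dots$, with $\rho_e$ computable from $e$, such that for every $I\subseteq\mathbb N$ the calculus
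\[
\PK_I=\PK+\mathcal U+\{\rho_e:e\in I\}
\]
is sound and cut-free complete for the logic of the frames that satisfy $\bigcup_{e\in I}\Psi_e$.
\end{thm}

The plan is to imitate a labelled calculus. A labelled sequent says what holds at each of several worlds, and it describes how those worlds are related. The first kind of information fits into components. The second has no obvious place, since structural rules cannot look inside formulas, and W and Cut act on every component. We store it in the \emph{length} of the hypersequent, which no core rule changes. Read from conclusion to premise, the structural rules will be the instructions of a machine that computes with this length while it carries the components along.

Keeping counters as exponents of primes goes back to Minsky \cite{Minsky}; see also Conway \cite{Conway}. Branching counter machines are used to prove undecidability results for substructural logics, for instance in \cite{GS}. Our particular difficulty is that a schema with two list variables matches a hypersequent in many ways, and every one of the matches has to be sound.

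For the rest of this section we omit $\hs$ and write lists by juxtaposition. The letters $W,C,E$ stand for lists, and $S,A,B$ for sequents.

\begin{definition}\label{def:code}
Let $M>1$. Let a finite set of primes be given, called \emph{counters}, and let $q$ be a prime larger than twice each of them. For $0<i<M$ put
\[
\cf iW=(W^M\eps^i)^2.
\]
The length $n$ of any hypersequent can be written in exactly one way as
\[
n=2(M\ell+i)+d,\qquad \ell\ge0,\quad 0\le i<M,\quad d\in\{1,2\}.
\]
We call $i$ the \emph{state} of the hypersequent, its first $\ell$ components the \emph{tape}, and component number $n-d+1$ the \emph{register}. If $\ell>0$, the \emph{value} of the counter $p$ is the exponent of $p$ in $\ell$.
\end{definition}

Thus $\cf iWA$ and $\cf iWAB$ both have state $i$, tape $W$, and register $A$. Since $\cf iW$ has even length, $\PK$ allows $\Box$R on the register of the first, and $\Box$L between $A$ and $B$ in the second.

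An \emph{instruction from state $i$} is one of the structural rules of Table~\ref{tab:ins}, for particular nonzero states $i,j,k$. In the table, $p$ is a counter, except that $\ins{inc}_q$ is also allowed, and $Z_r$ abbreviates the pattern
\[
Z_r=C^{p-1}E^p\eps^rC.
\]

\begin{table}[ht]
\caption{Instructions}\label{tab:ins}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline\hline
Name & Conclusion & Premises\\ \hline
$\ins{goto}$ & $\cf iWA$ & $\cf jWA$\\
$\ins{fork}$ & $\cf iWA$ & $\cf jWA$ and $\cf kWA$\\
$\ins{halt}$ & $\cf iWA$ & none\\ \hline
$\ins{inc}_p$ & $\cf iWA$ & $\cf j{W^p}A$\\
$\ins{dec}_p$ & $\cf i{Z_0}A$ & $\cf j{Z_0(CE)^{q-2p}Z_0}A$\\
$\ins{zero}_{p,r}$ \ $(0<r<p)$ & $\cf i{Z_r}A$ & $\cf j{Z_r}A$\\ \hline
$\ins{right}$ & $\cf i{SW}A$ & $\cf j{WS}A$\\
$\ins{left}$ & $\cf i{WS}A$ & $\cf j{SW}A$\\
$\ins{load}$ & $\cf i{SW}A$ & $\cf j{SW}S$\\
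$\ins{store}$ & $\cf i{SW}A$ & $\cf j{(S\cup A)W}A$\\
$\ins{blank}$ & $\cf i{SW}A$ & $\cf j{\eps W}A$\\
$\ins{expose}$ & $\cf i{SW}A$ & $\cf j{SW}AS$\\
$\ins{absorb}$ & $\cf iWAB$ & $\cf jWB$\\
\hline\hline
\end{tabular}
\end{table}

A \emph{test} of the counter $p$ consists of $\ins{inc}_q$ from its entry state to an auxiliary state, $\ins{dec}_p$ from there to a \emph{positive exit}, and all the $\ins{zero}_{p,r}$ from there to a \emph{zero exit}. We use $\ins{dec}$ and $\ins{zero}$ only in tests.

\begin{prop}\label{prop:count}
Consider hypersequents with nonempty tapes.
\begin{enumerate}
\item In every instance of $\ins{inc}$, $\ins{dec}$, or $\ins{zero}$, the tape of the conclusion is both an initial and a final segment of the tape of the premise.
\item The conclusion of $\ins{zero}_{p,r}$ has value $0$ in the counter $p$, and that of $\ins{dec}_p$ has a positive value. From conclusion to premise, $\ins{inc}_p$ raises this value by one and $\ins{dec}_p$ lowers it by one. No instruction changes the counters in any other way.
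\item Suppose $\cf iWA$ is open and $i$ is the entry of a test of $p$. Then there is an open $\cf j{W'}A$ such that $W$ is an initial and a final segment of $W'$. If the value of $p$ was $0$, then $j$ is the zero exit and the counters are unchanged. Otherwise $j$ is the positive exit, and the only change in the counters is that the value of $p$ is one less.
\end{enumerate}
\end{prop}

\begin{proof}
Part (1) is read off the table. For (2), however $C$ and $E$ are instantiated, we have $|Z_r|=p(|C|+|E|)+r$. The premise of $\ins{dec}_p$ has a tape of length $q(|C|+|E|)=q|Z_0|/p$, and $q$ is not a counter. The instruction $\ins{inc}_p$ multiplies the tape length by $p$, and the remaining instructions preserve it.

For (3), let $\ell=|W|$ and let $i'$ be the auxiliary state. By $\ins{inc}_q$, the hypersequent $\cf{i'}{W^q}A$ is open. It follows by weakenings from
\[
\cf{i'}{W^{p-1}\eps^{(q-p)\ell}W}A,
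\]
so this is open too. Write $(q-p)\ell=pk+r$ with $0\le r<p$. Then $r=0$ iff $p$ divides $\ell$. The displayed tape is the instance of $Z_r$ with $C=W$ and $E=\eps^k$. The premise of the corresponding instance of $\ins{dec}_p$ or $\ins{zero}_{p,r}$ is as required.
\end{proof}

Every partial recursive function can be computed by a finite program of increments and tests, using finitely many auxiliary counters which it resets to zero \cite{Minsky}. Two $\ins{goto}$ instructions from the same state provide a choice, so a loop can guess a number. Hence a finite program can \emph{choose} an object with a given r.e.\ property. It guesses a code and then runs a computation that ends just in case the property holds.

A program can also keep $m$ \emph{cells} on the tape, where $m$ is at most the tape length. When the \emph{head} is at $h$, with $1\le h\le m+1$, cells $h,\dots,m$ are the first $m-h+1$ positions of the tape, and cells $1,\dots,h-1$ are the last $h-1$ positions. The instruction $\ins{right}$, used when $h\le m$, raises $h$ by one, and $\ins{left}$, used when $h>1$, lowers it. Neither changes the content of a cell. By Proposition~\ref{prop:count}(1), computing with the counters does not change it either. To do something \emph{at cell $a$} is to move the head from $1$ to $a$, do it, and move back, counting the steps. To \emph{create} cell $m+1$ is to execute $\ins{inc}_q$, so that the tape is longer than $m$, and then to execute $\ins{blank}$ with the head at $m+1$. From then on the blanked position counts as a cell.

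\begin{definition}\label{def:prog}
The program has distinguished states $\ins{init}$, $\ins{home}$, and $\ins{in}$. The counter $2$ is reserved for input. Another counter, the \emph{memory}, codes the number $m$ of cells and a finite set $\Phi$ of first-order sentences in $R$, $=$, and constants $c_1,\dots,c_m$. Whenever the program is at $\ins{home}$, the head is at $1$ and all counters except the memory are zero.

From $\ins{init}$, the program sets $m=1$ and $\Phi=\emptyset$ and goes to $\ins{home}$. From $\ins{in}$ it performs the first of the following routines, and from $\ins{home}$ it may enter any of the others. A routine that finishes updates the memory and returns to $\ins{home}$. Each $\theta$ below has its constants among $c_1,\dots,c_m$, and $a,b\le m$.
\begin{description}
\item[Assume] Read the value $e$ of the counter $2$, emptying it. Choose $\alpha\in\Psi_e$ and add it to $\Phi$.
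\item[Split] Choose a sentence $\theta$ and execute $\ins{fork}$. Add $\theta$ to $\Phi$ after the first exit, and $\lnot\theta$ after the second.
\item[Witness] Choose a formula $\theta(y)$. Create cell $m+1$, and add $\exists y\,\theta(y)\to\theta(c_{m+1})$ to $\Phi$.
\item[Merge] Choose $a,b$ with $\Phi\vdash c_a=c_b$. Execute $\ins{load}$ at cell $a$ and $\ins{store}$ at cell $b$.
\item[Edge] Choose $a,b$ with $\Phi\vdash c_aRc_b$. Execute $\ins{load}$ at cell $a$. At cell $b$, execute $\ins{expose}$ into a state $s$, then $\ins{absorb}$, then $\ins{store}$.
\item[Successor] Choose $a$ and execute $\ins{load}$ at cell $a$. Pass by $\ins{goto}$ to a state $t$, and execute $\ins{absorb}$. Create cell $m+1$, execute $\ins{store}$ there, and add $c_aRc_{m+1}$ to $\Phi$.
\item[Close] Choose a proof that $\Phi$ is inconsistent, and execute $\ins{halt}$.
\end{description}
No other instruction enters or leaves $s$ or $t$, and there are no other uses of $\ins{expose}$ or $\ins{absorb}$.

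This is a finite program. Number its states $1,\dots,M-1$; this fixes $M$, and the counters it uses fix a suitable $q$. The set $\mathcal U$ consists of its instructions and the rule $\ins{start}$, where
\[
\frac{\cf{\ins{init}}{S}\,S}{S}\ \ins{start}
\qquad\text{and}\qquad
\frac{\cf{\ins{in}}{W^{2^e}}\,A}{\cf{\ins{home}}{W}\,A}\ \rho_e .
\]
\end{definition}

Read upwards, $\rho_e$ puts $e$ into the counter $2$ and preserves the cells and the other counters. Notice that the state $t$ is entered at odd length and can only be left at even length. Only $\Box$R can bridge this gap.

A \emph{run} is a sequence of rules of $\mathcal U\cup\{\rho_e:e\in I\}$, with a choice of exit at each $\ins{fork}$, that begins with $\ins{start}$ and is a legal execution of the program. That is, each rule starts in the state where the previous one ended, and $\ins{zero}$ and $\ins{dec}$ are used only on counters that are zero and positive, respectively. A run determines $\Phi$, $m$, and the head position, without reference to the formulas on the tape. Write $\Psi=\bigcup_{e\in I}\Psi_e$.

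\begin{prop}\label{prop:PKsound}
A sequent derivable in $\PK_I$, with or without Cut, is not refuted on any frame that satisfies $\Psi$.
\end{prop}

\begin{proof}
Suppose that a world $w_1$, in a model on such a frame, refutes the end sequent of a derivation. We construct a path up the derivation and a refuting tuple for each hypersequent on it. We maintain three conditions, the last two from the time that $\ins{start}$ has been passed.
\begin{enumerate}
\item[(i)] If the length is even, the last two worlds of the tuple are related by $R$.
\item[(ii)] The structural rules passed so far form a run, whose state and counters are those of the current hypersequent.
\item[(iii)] Each cell $a$ has a fixed world $w_a$, which the tuple has at the position of that cell. The set $\Phi$ is true when each $c_a$ denotes $w_a$.
\end{enumerate}
We show that the path can always be continued, which is absurd.

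A core inference is not an axiom, since its conclusion is refuted. We keep the tuple and pass to a premise that it refutes. An inference by $\Box$L has even length and acts on the last two components, so by (i) we can again keep the tuple. An inference by $\Box$R has a conclusion of odd length. We append a successor of the last world that falsifies $\phi$. This secures (i), and it changes $d$ from $1$ to $2$ in Definition~\ref{def:code}, leaving $\ell$ and $i$ alone. None of these inferences changes the state, the counters, or the worlds on the tape and in the register.

Until a structural rule is passed, the length is $1$ or $2$ and the state is $0$. So the first structural rule on the path can only be $\ins{start}$, and we put $w_1$ at every position of its premise. From then on the tape is nonempty, and $\ins{start}$ cannot recur. Any other structural rule applies only in the state from which it starts. Together with Proposition~\ref{prop:count}(2), this gives (ii).

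At these rules we move the worlds along with the components. Whenever the premise tape contains a copy of the conclusion tape, possibly rotated or altered in its first position, that copy receives the worlds of the conclusion tape, in the corresponding order. The extra block $(CE)^{q-2p}$ of $\ins{dec}_p$ receives the worlds of any occurrences of $C$ and $E$ in the conclusion. The other $2M-1$ copies of the premise tape receive the same worlds as the first, and the padding $\eps^j$ receives $w_1$. The component copied by $\ins{load}$ or $\ins{expose}$ receives the first world of the tape. The components $A$ and $B$, where they survive, keep their worlds. The only exception is $\ins{blank}$, where we may give the new cell any world.

By Proposition~\ref{prop:count}(1), each existing cell keeps its world. The new tuple refutes the premise, provided that at $\ins{store}$ the register and the first position of the tape carry the same world. It remains to check this proviso, condition (i) at $\ins{expose}$, and the truth of the sentences added to $\Phi$. We go through the routines.

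In Assume, the counter $2$ was set by some $\rho_e$ with $e\in I$, so $\alpha$ is true. In Split, we follow the premise that leads to whichever of $\theta$ and $\lnot\theta$ is true. In Witness, we let $w_{m+1}$ satisfy $\theta(y)$ if any world does, and let it be arbitrary otherwise.

In Merge, the register carries $w_a$ after $\ins{load}$, and $w_a=w_b$ because $\Phi$ is true. In Edge, the last two worlds after $\ins{expose}$ are $w_a$ and $w_b$, and $w_aRw_b$ because $\Phi$ is true. After $\ins{absorb}$ the register carries $w_b$, as $\ins{store}$ requires.

In Successor, the state $t$ is entered at odd length with $w_a$ in the register. If the path reaches $\ins{absorb}$, it has passed $\Box$R in between, so the world that enters the register is a successor of $w_a$. We take this world as $w_{m+1}$. Then the proviso for $\ins{store}$ holds and $c_aRc_{m+1}$ is true.

Finally, $\Phi$ is true and so consistent. Hence Close never reaches $\ins{halt}$, the only structural rule without premises.
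\end{proof}

For completeness we run the program on open hypersequents. The logical rules are applied only to the components after $\cf iW$, so that all copies of the tape stay identical.

\begin{definition}
A tuple $(\Phi;S_1,\dots,S_m)$ is a \emph{stage} if there is a hypersequent $\cf{\ins{home}}WA$, open in $\PK_I$, such that $W$ begins with $S_1\dots S_m$, the memory codes $m$ and $\Phi$, and the other counters are zero. We write $S_a$ as $\Gamma_a\Seq\Delta_a$.
\end{definition}

\begin{prop}\label{prop:stage}
In any stage, $\Phi$ is consistent. Each of the following operations leads from a stage to a stage, where $\theta$ has its constants among $c_1,\dots,c_m$.
\begin{enumerate}
\item Add a given $\alpha\in\Psi$ to $\Phi$.
\item Given a sentence $\theta$, add a suitable one of $\theta$ and $\lnot\theta$ to $\Phi$.
\item Given $\theta(y)$, add $\exists y\,\theta(y)\to\theta(c_{m+1})$ to $\Phi$ and put $S_{m+1}=\eps$.
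\item If $\Phi\vdash c_a=c_b$, replace $S_b$ by $S_b\cup S_a$.
\item Replace a given $S_a$ by a suitable reduced extension.
\item If $\Phi\vdash c_aRc_b$ and $\Box\phi\in\Gamma_a$, add $\phi$ to $\Gamma_b$.
\item If $\Box\psi\in\Delta_a$, add $c_aRc_{m+1}$ to $\Phi$ and let $S_{m+1}$ be ${}\Seq\psi$.
\end{enumerate}
\end{prop}

\begin{proof}
Starting from an open $\cf iWA$ with $W$ nonempty, we can follow any execution of the program through open hypersequents, subject to two limitations. We do not control the exit of $\ins{fork}$, and $\ins{absorb}$ needs an extra component. For tests this is Proposition~\ref{prop:count}(3). For the other instructions, and for $\rho_e$, the current hypersequent is an instance of the conclusion, so it has an open premise.

If $\Phi$ were inconsistent, Close would lead to an open conclusion of $\ins{halt}$, which is impossible. For (1), use $\rho_e$ with $e\in I$ and $\alpha\in\Psi_e$, followed by Assume. For (2), (3), and (4), use Split, Witness, and Merge. For (5), use Merge with $a=b$, and apply Proposition~\ref{prop:reduce} to the register between $\ins{load}$ and $\ins{store}$.

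For (6), Edge leads to an open $\cf sWS_aS_b$. By $\Box$L, the hypersequent $\cf sWS_a(S_b+\phi)$ is open, and the rest of the routine stores its last component in cell $b$. For (7), Successor leads to an open $\cf tWS_a$. By $\Box$R, the hypersequent $\cf tWS_a({}\Seq\psi)$ is open, and the rest of the routine stores its last component in the new cell.
\end{proof}

\begin{prop}\label{prop:PKcomp}
A sequent $S$ that is open in $\PK_I$ is refuted on a frame that satisfies $\Psi$.
\end{prop}

\begin{proof}
By $\ins{start}$ and the computation from $\ins{init}$, the tuple $(\emptyset;S)$ is a stage. A \emph{task} is one of the operations (1)--(7) with particular values of its parameters $\alpha,\theta,a,b,\phi,\psi$. There are countably many tasks. List them so that each occurs infinitely often, and form a sequence of stages by performing each task in turn if it is applicable. Along the sequence, $m$, $\Phi$, and the $S_a$ only grow, so a task that becomes applicable remains so. By (3), $m$ is unbounded. Let $\Phi^*$, $\Gamma^*_a$, and $\Delta^*_a$ be the unions over all stages.

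The set $\Phi^*$ is consistent, and by (1)--(3) it includes $\Psi$, is complete, and has witnesses among the constants. So it has a model in which every element is named by some $c_a$. This model is a frame that satisfies $\Psi$, and every sentence true in it belongs to $\Phi$ from some stage on.

Assign $\Gamma^*_a,\Delta^*_a$ to the element named by $c_a$. This is well defined, since if $c_a=c_b$ is true then (4) is performed infinitely often in both directions. The pairs are reduced, since (5) is performed infinitely often and the union of a chain of reduced pairs is reduced. Conditions (L) and (R) hold by (6) and (7). By Proposition~\ref{prop:truth}, the element named by $c_1$ refutes $S$.
\end{proof}

Propositions \ref{prop:PKsound} and~\ref{prop:PKcomp} prove Theorem~\ref{thm:PK}.

By Sahlqvist's theorem, each Sahlqvist formula has a first-order correspondent, and the normal logic axiomatized by any set of Sahlqvist formulas is the logic of the frames that satisfy their correspondents \cite{BRV}.

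\begin{cor}
Each Sahlqvist formula can be assigned one structural rule so that, for every set of Sahlqvist formulas, $\PK+\mathcal U$ with the assigned rules is sound and cut-free complete for the normal logic they axiomatize. This includes the fifteen logics of the modal cube, S4.2, and S4.3.
\end{cor}

The parity requirement in $\PK$ can be dispensed with as a side condition. The completeness proof uses the modal rules only with side hypersequents $\cf iW$, and these consist of two identical halves. So Theorem~\ref{thm:PK} also holds if the requirement is replaced by writing $G\hs G$ for $G$ in the two modal rules.

\section{Failure of the method beyond first-order frame conditions}\label{sec:fail}

We now show that no other base and no other structural rules reach further, even when Cut is allowed. Every calculus comes with its own reading of hypersequents, given by a relation $P_n$ that says which $n$-tuples of worlds a hypersequent of length $n$ is about. Branches and fans are two examples. The rules of the calculus turn out to be first-order conditions on the $P_n$. The result plays the role here that Kracht's theorem \cite{Kracht} plays for display calculi. Our treatment of repeated variables is a semantic form of the linearization of structural rules in \cite{CGT}.

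Fix a calculus with an r.e.\ set of structural rules, and a consistent normal logic $L$. Assume that the sequents derivable in the calculus are exactly the $L$-valid ones. In this section derivations may use Cut.

A \emph{form} of a structural rule results from replacing each list variable by a list of components $\Gamma\Seq\Delta$ with distinct fresh variables, leaving the premises and the conclusion nonempty. The instances of a rule are exactly the instances of its forms. Consider a form whose conclusion has length $n$ and whose premises have lengths $n_1,\dots,n_k$. Let $O(v)$ be the set of positions of the conclusion at which the variable $v$ occurs. Let $J_l$ be the set of pairs $(v,j)$ such that $v$ occurs at position $j$ of premise $l$.

\begin{definition}
The theory $\Theta$, in $R$, $=$, and an $n$-place predicate $P_n$ for each $n\ge1$, consists of the universal closures of
\begin{enumerate}
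\item[(a)] $\exists x\,P_1(x)$ and $P_1(x)\land xRy\to P_1(y)$;
\item[(b)] $P_n(\bar x)\to x_iRx_{i+1}$, for each pair $(n,i)$ permitted for $\Box$L;
\item[(c)] $P_n(\bar x)\land x_nRy\to P_{n+1}(\bar x,y)$, for each $n$ permitted for $\Box$R;
\item[(d)] for each form of each structural rule,
\[
P_n(\bar x)\to\bigvee_{l=1}^k\exists\bar y\,\Bigl(P_{n_l}(\bar y)\land\bigwedge_{(v,j)\in J_l}\ \bigvee_{i\in O(v)}y_j=x_i\Bigr).
\]
\end{enumerate}
For a model $\mathfrak A$ of $\Theta$, let $\mathfrak A^\circ$ be the frame obtained by restricting $R$ to $P_1$.
\end{definition}

The theory $\Theta$ is r.e.

\begin{prop}\label{prop:theta}
If $\mathfrak A$ is a model of $\Theta$, then $L$ is valid on $\mathfrak A^\circ$.
\end{prop}

\begin{proof}
Take any valuation on $\mathfrak A$. If a tuple in $P_n$ refutes the conclusion of an inference, then some premise, of length $n'$ say, is refuted by a tuple in $P_{n'}$. For core rules this is clear, and for the modal rules it follows from (b) and (c). For an instance of a form, take $l$ and $\bar y$ from (d). The formulas substituted for an antecedent variable $v$ are true at every $x_i$ with $i\in O(v)$, hence at $y_j$ whenever $(v,j)\in J_l$. Likewise, those substituted for a succedent variable are false there. So $\bar y$ refutes premise $l$.

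It follows that no point of $P_1$ refutes a derivable sequent. By (a), $P_1$ is closed under $R$, so truth at its points is the same in $\mathfrak A$ and in $\mathfrak A^\circ$.
\end{proof}

\begin{prop}\label{prop:canon}
The canonical frame of $L$ is $\mathfrak A^\circ$ for some model $\mathfrak A$ of $\Theta$.
\end{prop}

\begin{proof}
Let $\Omega$ be the set of maximal propositionally consistent sets of formulas, with boxed formulas treated as atoms. It is a compact space in which the sets $\{x:\chi\in x\}$ are clopen. Put $xRy$ iff $\Box\phi\in x$ always implies $\phi\in y$. Say that $\bar x\in\Omega^n$ \emph{rejects} $\Gamma_1\Seq\Delta_1\hs\dots\hs\Gamma_n\Seq\Delta_n$ if $\Gamma_i\subseteq x_i$ and $\Delta_i\cap x_i=\emptyset$ for all $i$. Let $P_n$ consist of the tuples that reject no derivable hypersequent. It is closed in $\Omega^n$. We claim:
\begin{itemize}
\item[($\dagger$)] Every underivable hypersequent of length $n$ is rejected by a tuple in $P_n$.
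\end{itemize}
Go through all pairs $(i,\phi)$, each time adding $\phi$ to one side of component $i$ so that the result stays underivable. Cut makes this possible. Let $x_i$ be the union of the antecedents of component $i$. By W, no hypersequent contained componentwise in the unions is derivable. The core rules derive every hypersequent that has a tautologous component. So $x_i$ is in $\Omega$, and the union of the succedents of component $i$ is its complement. This proves ($\dagger$).

By our assumption on the calculus, $x\in P_1$ iff $L\subseteq x$. So $P_1$ with $R$ is the canonical frame of $L$, and (a) holds by consistency and necessitation.

For (b), let $\bar x\in P_n$ and $\Box\phi\in x_i$. By Ax and $\Box$L, the hypersequent with $\Box\phi\Seq{}$ at position $i$, with ${}\Seq\phi$ at position $i+1$, and with $\eps$ elsewhere is derivable. Since $\bar x$ does not reject it, $\phi\in x_{i+1}$.

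For (c), let $\bar x\in P_n$ and $x_nRy$. Suppose that $(\bar x,y)$ rejects a derivable hypersequent $G\hs\Gamma\Seq\Delta\hs\Pi\Seq\Sigma$. Put $\chi=\bigwedge\Pi\to\bigvee\Sigma$. The hypersequent $G\hs\Gamma\Seq\Delta\hs{}\Seq\chi$ is rejected by the same tuples, so it is derivable by ($\dagger$). By $\Box$R, so is $G\hs\Gamma\Seq\Delta,\Box\chi$. But $\chi\notin y$, so $\Box\chi\notin x_n$ and $\bar x$ rejects this hypersequent, a contradiction.

For (d), fix a form and $\bar x\in P_n$, and suppose that the consequent fails. Let $F_v=\bigcap_{i\in O(v)}x_i$. A point $y$ includes $F_v$ iff it is one of the $x_i$ with $i\in O(v)$. Indeed, if it is none of them, choose $\chi_i\in x_i\setminus y$ for each such $i$; the disjunction of the $\chi_i$ is in $F_v\setminus y$. So for each $l$ there is no $\bar y\in P_{n_l}$ with $F_v\subseteq y_j$ for all $(v,j)\in J_l$.

The sets $P_{n_l}$ are compact, and each $F_v$ is nonempty and closed under conjunction. Hence there are formulas $\chi_v\in F_v$ such that, for each $l$, there is no $\bar y\in P_{n_l}$ with $\chi_v\in y_j$ for all $(v,j)\in J_l$. Substitute $\{\chi_v\}$ for each antecedent variable $v$ and $\{\lnot\chi_v\}$ for each succedent variable $v$. By ($\dagger$), all premises of this instance are derivable, and so its conclusion is. But $\bar x$ rejects the conclusion, a contradiction.
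\end{proof}

\begin{thm}\label{thm:main}
For a normal modal logic $L$, the following are equivalent.
\begin{enumerate}
\item $L$ is the logic of the class of frames defined by an r.e.\ set of frame sentences.
\item Some extension of $\PK$ by finitely many structural rules is sound and cut-free complete for $L$.
\item Some base, with some r.e.\ set of structural rules, derives exactly the $L$-valid sequents when Cut is allowed.
\end{enumerate}
A consistent logic that satisfies these conditions is valid on its canonical frame.
\end{thm}

\begin{proof}
Theorem~\ref{thm:PK}, with a one-element set $I$, shows that (1) implies (2). Clearly (2) implies (3).

Assume (3). The inconsistent logic is that of the empty class, so let $L$ be consistent. Let $\Psi$ be the set of frame sentences whose relativizations to $P_1$ follow from $\Theta$. It is r.e. By Proposition~\ref{prop:canon}, the canonical frame satisfies $\Psi$. So every formula outside $L$ fails on a frame that satisfies $\Psi$.

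Conversely, let $\mathfrak F$ satisfy $\Psi$. By compactness, $\Theta$ is consistent with the relativizations to $P_1$ of all sentences true in $\mathfrak F$. So $\Theta$ has a model $\mathfrak A$ with $\mathfrak A^\circ$ elementarily equivalent to $\mathfrak F$. By the Keisler--Shelah theorem, elementarily equivalent structures have isomorphic ultrapowers \cite{CK}. Thus some ultrapower of $\mathfrak F$ is isomorphic to $\mathfrak B^\circ$, where $\mathfrak B$ is an ultrapower of $\mathfrak A$ and hence a model of $\Theta$. By Proposition~\ref{prop:theta}, $L$ is valid on this ultrapower of $\mathfrak F$. By \L o\'s's theorem, a modal formula that fails on $\mathfrak F$ fails on all its ultrapowers. So $L$ is valid on $\mathfrak F$. This proves (1), and the last claim is the case in which $\mathfrak F$ is the canonical frame.
\end{proof}

The logics GL and Grz are not valid on their canonical frames \cite{CZ}, and neither is the extension of K by the McKinsey axiom $\Box\Diamond p\to\Diamond\Box p$ \cite{Goldblatt}.

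\begin{cor}
None of these three logics is axiomatized by a base and an r.e.\ set of structural rules, even with Cut.
\end{cor}

\section{Conclusion}

Cut-free completeness for sequents, modularity, and Do\v{s}en's principle are compatible in calculi that use nothing but lists of sequents. For KB, S4, S5, and the other combinations of D, T, B, and 4, it is enough to keep $\Box$L at the ends of the list and use the four rules of Table~\ref{tab:EK}. With a further restriction on the modal rules, the three demands can be met for all first-order frame conditions at once. Theorem~\ref{thm:main} shows that nothing beyond the logics of r.e.\ sets of such conditions can be reached with finitely many structural rules.

The result also bears on how these demands are used to judge calculi. The rules of Section~\ref{sec:PK} satisfy all three, and yet they run a first-order theorem prover in the length of the hypersequent. Anyone who wants to admit the calculi of Section~\ref{sec:EK} and exclude these needs a further criterion. One candidate is that structural rules should not repeat variables in their conclusions. We do not know which logics have cut-free calculi under that requirement. Nor do we know whether Theorem~\ref{thm:PK} holds over some base in which $\Box$R is unrestricted.

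\end{document}
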